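# The IR1 and Polak–Ribière–Polyak Conjugate Gradient Methods Can Miss the Minimum of a Convex Function of Three Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background/Objectives:** Abdullahi and Ahmad state that their conjugate gradient method IR1 gives $\liminf\|g_k\|=0$ on functions that are bounded below and have a Lipschitz gradient. We ask whether, for convex functions, this can be improved to $f(x_k)\to\inf f$. **Methods:** We study the iteration on $v^2/(2u)+w^2/2$ and find nearly conserved quantities that keep it close to a non-optimal level surface. **Findings:** There is a convex semialgebraic function on $\mathbb R^3$, with a Lipschitz gradient and with minimizers, on which IR1 with exact line search converges to a non-optimal value from an open set of starting points. The steps satisfy the strong Wolfe conditions, for any prescribed Armijo constant $\delta<1/2$. The same example defeats the Polak–Ribière–Polyak method and its nonnegative version. For IR1 the example is sharp: under strong Wolfe searches, the values tend to the infimum on every convex function in the above class if there are at most two variables, or if the switching threshold is lowered to 1. Without convexity, the published gradient statement itself fails. **Application:** These methods have no convergence rate on convex functions that depends only on the Lipschitz constant and the initial distance to a minimizer.

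**Keywords:** Conjugate Gradient, Convex Minimization, Counterexample, Global Convergence, Line Search

## 1. Introduction

Conjugate gradient (CG) methods for minimizing $f:\mathbb R^n\to\mathbb R$ use the iteration

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1},\tag{1}$$

where $g_k=\nabla f(x_k)$. The strong Wolfe conditions, with $0<\delta<\sigma<1$, are

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le\sigma|g_k^Td_k|.\tag{2}$$

Let $\theta_k$ be the angle between $g_k$ and $g_{k-1}$. Building on the WYL and YWH formulas [2,3], Abdullahi and Ahmad [1] introduced the coefficient

$$\beta_k=\begin{cases}\dfrac{\|g_k\|^2(1-\cos\theta_k)}{\mu|g_k^Td_{k-1}|+d_{k-1}^T(g_k-g_{k-1})}&\text{if }1-\cos\theta_k<\tau,\\[2mm]0&\text{otherwise,}\end{cases}\tag{3}$$

with $\tau=\mu>1$. They call the method IR1, and their experiments use $\mu=1.2$ and $\delta=10^{-4}$. We allow any threshold $0<\tau\le\mu$ in order to isolate the effect of the switch. Table 1 compares (3) with the classical formulas, which are surveyed in [4].

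**Table 1.** CG coefficients under exact line search

| Methods | $\beta_k\lVert g_{k-1}\rVert^2/\lVert g_k\rVert^2$ |
|---|---|
| Fletcher–Reeves, Dai–Yuan | $1$ |
| Polak–Ribière–Polyak (PRP), Hestenes–Stiefel (HS), Liu–Storey (LS) | $1-\cos\theta_k\,\lVert g_{k-1}\rVert/\lVert g_k\rVert$ |
| WYL, YWH, and IR1 when it does not switch | $1-\cos\theta_k$ |

PRP with exact line search converges on strongly convex functions [5], and Das Gupta et al. [6] give explicit rates for that case. Powell [7] showed that it can fail on a nonconvex function. Gilbert and Nocedal [8] proved convergence of the truncation PRP+, assuming sufficient descent and a bounded level set. Dai et al. [9] showed that boundedness cannot be dropped. Recent counterexamples covering HS appear in [10].

These classical failures concern gradients that stay away from zero. For convex functions a different question arises, because a sequence can have vanishing gradients without being minimizing. The standard example is $v^2/u$, and the phenomenon is studied in [11]. Todd [12] considered convergence of function values for general descent methods. For steepest descent with Armijo-type searches, a quasi-Fejér argument gives convergence whenever a minimizer exists [13]. Bolte and Pauwels [14] constructed a convex function on which the iterates of exact steepest descent do not converge.

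We show that IR1 and PRP can generate a stationary, non-minimizing sequence on a convex function with minimizers, and that they do so from an open set of starting points. To our knowledge, no convex example with a wrong limiting value was known for the methods in the last two rows of Table 1.

Section 2 records the descent property. Section 3 proves convergence of values on convex functions when $\tau\le1$ or $n\le2$. Section 4 gives counterexamples in all remaining cases, for $\delta<1/2$.

## 2. Algorithm and Descent Property

### 2.1 Algorithm

1. Choose $x_0$, and set $d_0=-g_0$ and $k=0$.
2. Stop if $g_k=0$.
3. Choose $\alpha_k>0$ satisfying (2), and compute $x_{k+1}$.
4. Compute $d_{k+1}$ from (1) and (3), increase $k$, and return to step 2.

We consider infinite runs. Put

$$h_k=-g_k^Td_k,\qquad p_k=\frac{d_k}{h_k},\qquad\gamma_k=\alpha_kh_k,\qquad r_k=\frac{\beta_kh_{k-1}}{h_k}.$$

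Then

$$x_{k+1}=x_k+\gamma_kp_k,\qquad g_k^Tp_k=-1,\qquad p_k=-g_k/h_k+r_kp_{k-1}.\tag{4}$$

**Lemma 1.** *We have $h_k>0$ and $r_k\ge0$. If $\beta_k=0$ or $g_k^Tg_{k-1}\ge0$, then $r_k\le1$.*

**Proof.** Clearly $h_0>0$. Suppose that $h_{k-1}>0$. The case $\beta_k=0$ is immediate. Otherwise set

$$\rho=g_k^Tp_{k-1}\in[-\sigma,\sigma],\qquad b=\frac{1-\cos\theta_k}{1+\rho+\mu|\rho|}.$$

Then $\beta_kh_{k-1}=b\|g_k\|^2$ and $h_k=(1-b\rho)\|g_k\|^2$. Since $1-\cos\theta_k<\mu$, we have $b|\rho|<1$. Hence $h_k>0$ and $r_k=b/(1-b\rho)\ge0$. If $\cos\theta_k\ge0$, then $b(1+\rho)\le1$, which gives $r_k\le1$. ∎

Lemma 2 of [1] asserts that $r_k\le1$ always. Its proof infers $g_k^Tg_{k-1}>0$ from a nonzero coefficient. Formula (3) justifies this inference only when $\tau\le1$.

## 3. Global Convergence

**Assumption (3.1).** The function $f$ is bounded below, and its gradient is $L$-Lipschitz on $\mathbb R^n$.

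Write $t_k=\|p_k\|^2$. The first condition in (2) gives $\sum\gamma_k<\infty$. The second gives
$$1-\sigma\le(g_{k+1}-g_k)^Tp_k\le L\gamma_kt_k,$$
and hence Zoutendijk's condition $\sum1/t_k<\infty$.

Part (a) of the next lemma is the argument of Dai and Yuan [15]. Part (b) adapts the quasi-Fejér idea of [13] to directions with memory.

**Lemma 2.** *Let Assumption (3.1) hold, and suppose that $r_k\le1$ for all large $k$. Then:*

*(a) $\liminf\|g_k\|=0$;*

*(b) if $f$ is convex, $f(x_k)\to\inf f$.*

**Proof.** Squaring $p_k+g_k/h_k=r_kp_{k-1}$ gives

$$t_k=r_k^2t_{k-1}+\frac2{h_k}-\frac{\|g_k\|^2}{h_k^2}\le r_k^2t_{k-1}+\min\Big\{\frac2{h_k},\frac1{\|g_k\|^2}\Big\}.\tag{5}$$

If the gradients were bounded away from zero, then $t_k=O(k)$, contrary to Zoutendijk's condition. This proves (a).

For (b), suppose that $f(z)\le\lim f(x_k)-2\eta$ for some $z$ and some $\eta>0$. Convexity gives $g_k^T(x_k-z)\ge2\eta$. Put $\Gamma_k=\sum_{j\ge k}\gamma_j$, and choose $K$ so that $\Gamma_K\le\eta$ and $r_k\le1$ for $k>K$. Define

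$$S_K=t_K,\qquad S_k=2/h_k+r_kS_{k-1},\qquad a_k=-p_k^T(x_k-z).$$

By (5), $t_k\le S_k$. By (4),
$$a_k\ge2\eta/h_k+r_k(a_{k-1}-\gamma_{k-1}S_{k-1}).$$
It follows that

$$a_k-\Gamma_kS_k\ge r_k(a_{k-1}-\Gamma_{k-1}S_{k-1})\qquad(k>K).$$

Thus $a_k\ge\Gamma_kS_k-C$ for a constant $C\ge0$. Since $\gamma_k\le\Gamma_k$,

$$\|x_{k+1}-z\|^2-\|x_k-z\|^2=-2\gamma_ka_k+\gamma_k^2t_k\le2C\gamma_k.$$

The iterates are therefore bounded, and $g_k^T(x_k-z)\ge2\eta$ contradicts (a). ∎

**Theorem 3.** *Let $f$ be convex and satisfy Assumption (3.1). Every infinite run of Algorithm 2.1 has $\liminf\|g_k\|=0$. Moreover, $f(x_k)\to\inf f$ if the iterates are bounded, if $\tau\le1$, or if $n\le2$.*

**Proof.** Cocoercivity of the gradient and (2) give

$$\|g_{k+1}-g_k\|^2\le L\gamma_k(g_{k+1}-g_k)^Tp_k\le2L\gamma_k\to0.$$

If the gradients were bounded away from zero, then eventually $g_k^Tg_{k-1}>0$, and Lemmas 1 and 2(a) would give a contradiction. So $\liminf\|g_k\|=0$.

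For bounded iterates, convergence of values now follows from $f(x_k)-f(z)\le\|g_k\|\|x_k-z\|$. For $\tau\le1$, it follows from Lemmas 1 and 2(b).

Finally, let $n\le2$ and let the iterates be unbounded. Suppose, after a translation, that $f(0)<\lim f(x_k)$. Let $\nu$ be a limit of $x_k/\|x_k\|$ along a subsequence with $\|x_k\|\to\infty$. Convexity gives $f(t\nu)\le f(0)$ for all $t\ge0$, and therefore $g_k^T\nu\le0$ for every $k$. Since $\beta_k\ge0$, we have $d_k^T\nu\ge0$. Hence $x_k^T\nu\to+\infty$.

On the segment $[x_k,x_{k+1}]$ we have $f\ge f(x_k)-\gamma_k$, which exceeds $f(0)$ for large $k$. These segments therefore avoid the ray $\mathbb R_+\nu$. This is impossible if $n=1$.

If $n=2$, there is a unit vector $\nu'\perp\nu$ with $x_k^T\nu'>0$ for all large $k$. Convexity gives $g_k^Tx_k>0$, which forces $g_k^T\nu'>0$. All late gradients thus lie in one quadrant, so $g_k^Tg_{k-1}\ge0$. Lemmas 1 and 2(b) give a contradiction. ∎

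## 4. Counterexamples

**Theorem 4.** *Let $1<\tau\le\mu$, $0<\delta<1/2$, $\delta<\sigma<1$ and $0<\varepsilon<1/4$. There are a convex semialgebraic function $f:\mathbb R^3\to\mathbb R$, with a Lipschitz gradient and $\min f=0$, and a nonempty open set $\Omega$ with the following property. For every $x_0\in\Omega$, both (3) and PRP, run with exact line search, satisfy:*

*(a) every line minimizer is unique and satisfies (2);*

*(b) $\beta_k>0$ and $|g_k^Tg_{k-1}|\le\varepsilon\|g_k\|^2$ for all $k\ge1$;*

*(c) $\|g_k\|=O(1/k)$, but $|f(x_k)-\tfrac12|<\varepsilon$ for all $k\ge0$.*

By Table 1 and (b), the theorem also covers WYL, YWH, HS, LS and PRP+. For $\varepsilon<0.2$, Powell's orthogonality test for restarting [16] is never triggered. Adding squares of further variables extends the example to every $n\ge3$.

The proof uses the convex function

$$Q(u,v,w)=\frac{v^2}{2u}+\frac{w^2}2\qquad(u>0).$$

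The iterates will follow a parabola close to $v^2=u$ while $w$ alternates in sign. We first analyse this motion, and then modify $Q$ so that a steepest descent step initiates it.

### 4.1 One step on $Q$

A *state* is a pair $(x,d)$ with $g^Td=-\|g\|^2$, where $g=\nabla Q(x)$. Exact line search preserves this relation. When $u$, $v$ and the first entry of $d$ are positive, the state has unique coordinates $(e,\ell,W,V,H)$, with $e,\ell,H>0$, defined by

$$m=\ell e,\qquad x=(e^{-2},\,me^{-2},\,mW),\qquad g=m(-m/2,\,1,\,W),$$

$$d=\frac{2\|g\|^2}{m^2eH}\,\hat d,\qquad\hat d=\Big(1,\ \frac m2(1-eA),\ -\frac m2eV\Big),\qquad A=H-VW.\tag{6}$$

Note that $-g^T\hat d=m^2eH/2$. Also $\|g\|^2=m^2G$, where $G=1+W^2+m^2/4$. We work near the coordinate point

$$Z_*=(0,1,1,1,4).$$

Direct substitution gives

$$Q\Big(x+\frac{2T}e\hat d\Big)-Q(x)=m^2\Big[-HT+\frac{T^2}2\Big(V^2+\frac{(1+eA)^2}{1+2eT}\Big)\Big].\tag{7}$$

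At $Z_*$ the bracket is $T^2-4T$. By the implicit function theorem, the exact step $T$ is a smooth function of the coordinates near $Z_*$, with value 2 at $Z_*$. It satisfies

$$H=TV^2+\frac{(1+eA)^2T(1+eT)}{(1+2eT)^2}.\tag{8}$$

After each step we reflect $w\mapsto-w$. This preserves $Q$ and commutes with both methods. A subscript $+$ denotes the next state. With

$$\lambda=\frac{1+eT(1-eA)}{1+2eT}=1-eT+O(e^2),$$

we obtain

$$e_+=\frac e{\sqrt{1+2eT}},\quad m_+=\lambda m,\quad\ell_+=\ell\lambda\sqrt{1+2eT},\quad W_+=\frac{TV-W}\lambda.\tag{9}$$

Before reflection, the new gradient is $g'=m_+(-m_+/2,1,-W_+)$. Let $c$ be minus the cosine of the angle between $g$ and $g'$:

$$c=\frac{WW_+-1-mm_+/4}{\sqrt{GG_+}}.\tag{10}$$

The new coefficient is $\beta=r\|g'\|^2/\|g\|^2$, where

$$r=1+c\quad\text{for (3)},\qquad r=1+\frac c\lambda\sqrt{G/G_+}\quad\text{for PRP}.$$

Since $c=0$ at $Z_*$ and $\tau>1$, the switch is inactive near $Z_*$.

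Put $\omega=H/(r\lambda^2G_+)$. Before reflection, the new direction is a positive multiple of $\hat d-\tfrac12e\omega g'$, whose first entry is $J=1+e\omega m_+^2/4$. Its inner product with $g'$ and its third entry give

$$H_+=\frac{\sqrt{1+2eT}}J\,\omega G_+,\qquad V_+=\frac{\sqrt{1+2eT}}J\Big(\omega W_+-\frac V\lambda\Big).\tag{11}$$

Equations (9) and (11) define a smooth map near $Z_*$ that fixes $Z_*$.

Define

$$s=W+\frac1W,\qquad U=\frac{W+W_+}T,\qquad\Delta=Wc-(r-1).$$

We write $\approx$ for equality up to $O(e+|c|)$, and $\doteq$ for equality up to $O(e^2+c^2)$. All implied constants are uniform near $Z_*$.

**Lemma 5.** *For both methods,*

$$W_+\approx\frac1W,\quad V\approx U,\quad U_+\approx\frac1U,\quad T\approx\frac sU,\quad T_+\approx TU^2,\quad H\approx s\Big(U+\frac1U\Big),\tag{12}$$

$$WW_+\doteq1+sc,\qquad rH_+\doteq(1+3eT)H,\tag{13}$$

$$UU_+\doteq1+(1+U^2)(\Delta+2eT),\qquad Wc_+\doteq U^2(\Delta+3eT).\tag{14}$$

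**Proof.** Equation (10) gives $W_+\approx1/W$. Hence $\sqrt{GG_+}\approx s$, and the first relation in (13) follows. The second follows from (11).

Since $TV=W+\lambda W_+$, we have $V=U-eW_++O(e^2)$. Expanding (8) gives

$$H=T[1+V^2+e(2A-3T)]+O(e^2).$$

In particular, $A=H-VW=T+VW_++O(e)$. Substituting this back yields

$$H=T(1+U^2-eT)+O(e^2).\tag{15}$$

Equation (11) also gives

$$V_++(1+2eT)V\doteq\frac{H_+W_+}{1+W_+^2}.\tag{16}$$

The definition of $U$, together with (13) and (15), gives $T\approx s/U$ and $H_+\approx H\approx s(U+1/U)$. Then (16) gives $U_+\approx V_+\approx1/U$, and (15) at the next state gives $T_+\approx TU^2$. This proves (12).

Consequently $W_++W_{++}=T_+U_+\approx TU$. Thus $W_{++}\approx W$ and $c_+\approx0$, and the left side of (16) is

$$V_++(1+2eT)V\doteq U_++U-e(W_{++}+W_+)+2eTU\doteq U_++U+eTU.$$

Applying the first relation in (13) at the two states gives

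$$\frac{TUW_+}{1+W_+^2}=1+\frac{WW_+-1}{1+W_+^2}\doteq1+Wc,\qquad\frac{T_+U_+W_+}{1+W_+^2}\doteq1+Wc_+.$$

We now evaluate $H_+$ in (16) in two ways. Using (13) and (15), we get

$$U_++U+eTU\doteq(1+\Delta+3eT)\frac{1+U^2-eT}U.$$

Multiplication by $U$ gives the first relation in (14). Using instead (15) at the next state, we get

$$U_++U+eTU\doteq(1+Wc_+)\frac{1+U_+^2-eTU^2}{U_+}.$$

Multiplication by $U_+$ gives
$$(1+U^{-2})Wc_+\doteq UU_+-1+eT(1+U^2).$$
The second relation in (14) follows from this and the first. ∎

### 4.2 An open set of trapped states

Let $\mathcal O$ be the set of states near $Z_*$ that satisfy

$$\max\{|\ell-1|,|W-1|,|V-1|,|H-4|\}<e,\qquad|c|<20e.$$

This set is open in the space of states. It contains $(e,1,1,1,4)$ for small $e>0$, because there (8)–(10) give $T=2+O(e^2)$ and $c=e+O(e^2)$.

**Lemma 6.** *Start either method on $Q$ from a state in $\mathcal O$, numbered 1, with $e_1$ sufficiently small. Then all subsequent states have coordinates within $O(\sqrt{e_1})$ of $Z_*$, and*

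$$|c_k|\le20e_k,\qquad1/e_{k+1}\ge1/e_k+1.\tag{17}$$

**Proof.** For (3) we have $\Delta=(W-1)c$. For PRP we have $\Delta\doteq0$, since $\sqrt{G/G_+}\approx W$. By (9) and (14), there is therefore a neighbourhood $\mathcal N$ of $Z_*$ on which, for $e>0$,

$$|c_+|\le\tfrac12|c|+8e,\quad e_+\ge0.9e,\quad1/e_+\ge1/e+1,\quad U^2|1-1/W|\le\tfrac12.$$

Suppose that states $1,\dots,K$ lie in $\mathcal N$. We show that they lie within $O(\sqrt{e_1})$ of $Z_*$, with a constant independent of $K$. For small $e_1$, continuity of the map then puts state $K+1$ in $\mathcal N$, and the lemma follows by induction.

The displayed inequalities give (17) for these states. Hence the errors in $\approx$ and $\doteq$ are $O(e_k)$ and $O(e_k^2)$ respectively, and $\sum e_k^2=O(e_1)$. By (9), $\ell_+=\ell(1+O(e^2))$, so $\ell_k=1+O(e_1)$.

*Case (i): formula (3).* Put $D=c-3eT$. Lemma 5 gives

$$D_+\doteq U^2(1-1/W)D,\qquad H_+/H\doteq1-D.$$

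Thus $|D_{k+1}|\le\frac12|D_k|+O(e_k^2)$. It follows that $\sum|D_k|=O(e_1)$, and hence $H_k=4+O(e_1)$. By (12),

$$(W_k+1/W_k)(U_k+1/U_k)=4+O(e_1).$$

Since $y+1/y=2+(y-1)^2/y$, both $W_k$ and $U_k$ equal $1+O(\sqrt{e_1})$. So does $V_k$.

*Case (ii): PRP.* Equations (14) and (15) give $UU_+\doteq1+2eH$. Since $e_+H_+\doteq eH$, we have $U_{k+2}=U_k+O(e_k^2)$. Hence $U_k=1+O(e_1)$.

By (12) and (14), $c_+\doteq3esU/W$. Rewriting this in terms of the new state gives $c_k\doteq3e_ks_kW_k/U_k$ for $k\ge2$. Put $\xi_k=\log(W_k/U_k)$. By (13), for $k\ge2$,

$$\xi_{k+2}-\xi_k\doteq s_k(c_{k+1}-c_k)\doteq-6e_ks_k^2\sinh\xi_k.$$

For small $e_1$ this implies $|\xi_{k+2}|\le|\xi_k|+O(e_k^2)$. By the definition of $\mathcal O$ and (12), $\xi_1,\xi_2,\xi_3$ are $O(e_1)$. Thus every $\xi_k$ is $O(e_1)$. It follows that $W_k,V_k=1+O(e_1)$ and $H_k=4+O(e_1)$. ∎

### 4.3 Proof of Theorem 4

*Extension of $Q$.* Let $\Sigma=\{(a,b):-\frac12\le a\le-b^2/2\}$. On this compact convex set, $t=a+b^2/2$ lies in $[-\frac12,0]$. Define

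$$F(u,v,w)=\frac{w^2}2+\max_{(a,b)\in\Sigma}\{au+bv-2t-t^2\}.$$

As a function of $(a,b)$, the polynomial $2t+t^2$ has a Hessian with first entry 2 and determinant $4(1+t)\ge2$. It is therefore strongly convex on $\Sigma$. By conjugate duality, $F$ is convex and has a Lipschitz gradient. It is also semialgebraic.

The choices $(a,b)=(0,0)$ and $(-\frac12,\pm1)$ give

$$F\ge w^2/2+\max\{0,|v|-u/2\}.\tag{18}$$

The expression being maximized equals $bv-b^2u/2+t(u-2)-t^2$. When $u\ge2$ and $|v|\le u$, its maximum occurs at $b=v/u$, $t=0$. Thus $F=Q$ on that region, whose interior contains the orbits of Lemma 6.

*Estimates along the orbits.* By (6), (7) and Lemma 6, as $e_1\to0$ we have, uniformly in $k\ge1$,

$$\begin{gathered}Q(x_k)=\tfrac12+o(1),\qquad\|g_k\|=(\sqrt2+o(1))e_k,\\ p_k=\frac{(1,0,0)+o(1)}{2e_k^3},\qquad Q(x_k)-Q(x_{k+1})=(\tfrac12+o(1))\gamma_k.\end{gathered}\tag{19}$$

These estimates are unaffected by undoing the reflections.

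*Construction of $f$.* Let $(\bar x,\bar d)$ be the state $(\bar e,1,1,1,4)$, with $\bar e$ small, and let $\bar g$ be its gradient. Put

$$\bar p=\frac{\bar d+\bar g}{\|\bar g\|^2},\qquad q=-\frac{\bar p}{\|\bar p\|^2},\qquad E(x)=F(x)-F(\bar x)-q^T(x-\bar x).$$

Then $\bar g^T\bar p=0$ and $q=-2\bar e^3((1,0,0)+o(1))$. For small $\bar e$, the convex function $E$ has two properties.

- It is coercive. Indeed, the first two entries of $q$ form an interior point of $\Sigma$.
- It increases along every orbit starting in $\mathcal O$ with $e_1<1.1\bar e$. Indeed, (19) gives $-q^Tp_k>2/3$, while $F$ decreases by $(\frac12+o(1))\gamma_k$ at step $k$.

Fix such an $\bar e$, and let $\bar x_0=\bar x-\zeta\bar p$. Since $E(\bar x_0)=-\zeta+O(\zeta^2)$, we can choose a small $\zeta>0$ with $E(\bar x_0)<-\zeta/2$.

Let $\chi$ be the $C^1$ function with $\chi(y)=y$ for $y\ge-\zeta/4$, with $\chi(y)=-3\zeta/8$ for $y\le-\zeta/2$, and with $\chi'$ linear in between. Define

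$$f(x)=F(\bar x)+q^T(x-\bar x)+\chi(E(x)).$$

This function is semialgebraic. It is convex because $\chi$ is convex and nondecreasing. It satisfies $f\ge F$, with equality where $E\ge-\zeta/4$, and hence outside a compact set. Therefore $\min f=0$, attained at $(u,0,0)$ for large $u$. The gradient

$$\nabla f=\nabla F+(\chi'(E)-1)\nabla E$$

is Lipschitz, because $\chi'(E)-1$ is Lipschitz with compact support.

*Uniqueness of the line minimizers.* The kernel of $\nabla^2Q(u,v,w)$ is spanned by $(u,v,0)$. The inner product of this vector with $\nabla Q$ is $v^2/(2u)$. So for $v\ne0$, every nonzero direction orthogonal to $\nabla Q$ has positive curvature. Wherever $f=Q$ locally and $v\ne0$, a stationary point of $f$ along a line is thus its unique, nondegenerate minimizer on that line.

*The first step.* Near $\bar x_0$, the gradient of $f$ is the constant $q$. From $\bar x_0$, the exact step therefore reaches $\bar x$. It has $\gamma_0=\zeta$ and decreases $f$ by $5\zeta/8$. Since $\bar g\perp q$, both methods take $\beta_1=\|\bar g\|^2/\|q\|^2$, and so

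$$d_1=-\bar g+\|\bar g\|^2\bar p=\bar d.$$

By the implicit function theorem, $(x_1,d_1)$ depends continuously on $x_0$ near $\bar x_0$. Choose an open neighbourhood $\Omega$ of $\bar x_0$ on which the first step satisfies (2) and

$$(x_1,d_1)\in\mathcal O,\qquad e_1<1.1\bar e,\qquad E(x_1)>-\zeta/4.$$

*The remaining steps.* The function $E$ increases along the orbit on $Q$ from $(x_1,d_1)$. Hence $f=Q$ near every point of that orbit, and it is also the orbit on $f$. Since $\delta<1/2$, assertions (a)–(c) follow from (17) and (19) when $\bar e$, then $\zeta$, and then $\Omega$ are chosen small enough. ∎

### 4.4 A consequence for bounded level sets

On a convex function with bounded level sets, Theorem 3 guarantees that IR1 converges in value. This convergence is not uniform.

**Corollary 7.** *Fix parameters as in Theorem 4. There are $L',R>0$ with the following property, for either method with exact line search. For every $N$, there are a convex function $f_N$ on $\mathbb R^3$, with bounded level sets and an $L'$-Lipschitz gradient, and a starting point within distance $R$ of a minimizer, such that the first $N$ steps satisfy (2) and*

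$$f_N(x_N)-\min f_N>1/4.$$

**Proof.** Fix $x_0\in\Omega$ and a minimizer $z$ of $f$. Put $f_N=f+\frac12\max\{u-M,0\}^2$, where $M$ exceeds the first entries of $z,x_0,\dots,x_N$. The first $N$ steps are unchanged, and $z$ remains a minimizer. The Lipschitz constant increases by at most 1. The level sets are bounded by (18). ∎

### 4.5 The nonconvex case

Theorem 3 recovers the conclusion of Theorem 4 of [1] for convex functions satisfying Assumption (3.1). For completeness, we show that this conclusion is false without convexity. The construction is an analogue for (3) of the unbounded-level-set example of Dai et al. [9].

**Proposition 8.** *Let $1<\tau\le\mu$ and $0<\delta<\sigma<1$. There are a bounded $C^\infty$ function on $\mathbb R^3$ with a Lipschitz gradient and a run of Algorithm 2.1 on it with $\|g_k\|=1$ for all $k$.*

**Proof.** Fix $0<a<\min\{\tau-1,\frac12\}$. Take orthonormal vectors $g_0,g_1$, and set $d_0=-g_0$ and $d_1=-g_1-g_0$. For $k\ge2$, choose a unit vector $g_k\perp d_{k-1}$ with $g_k^Tg_{k-1}=-a$, and set $d_k=-g_k+(1+a)d_{k-1}$.

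The choice is possible because the projection of $g_{k-1}$ onto the plane $d_{k-1}^\perp$ has length $(1-\|d_{k-1}\|^{-2})^{1/2}\ge1/\sqrt2$. These directions obey (1) and (3), with $g_k^Td_k=-1$ and $\|d_k\|\ge(1+a)^{k-1}$.

A unit ball meets a line in length at most 2. We can therefore choose $\alpha_k>0$ with $\alpha_k\|d_k\|\le2k+3$ so that $x_{k+1}$ is at distance at least 1 from $x_0,\dots,x_k$. The numbers $\phi_k=\sum_{j\ge k}\alpha_j$ are then finite.

Let $\psi$ be a smooth function equal to 1 near the origin and supported in the ball of radius $1/3$. Define

$$f(x)=\sum_k\psi(x-x_k)\,[\phi_k+g_k^T(x-x_k)].$$

The supports are disjoint, so $f$ and its Hessian are bounded. Finally,
$$\nabla f(x_k)=g_k,\qquad f(x_{k+1})=f(x_k)+\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k=0.$$
Thus (2) holds at every step. ∎

## 5. Conclusion

For $\delta<1/2$, Theorems 3 and 4 give an exact boundary. Every strong Wolfe run of (3), on every convex function satisfying Assumption (3.1), approaches the infimum **if and only if $\tau\le1$ or $n\le2$**. IR1 as published has $\tau>1$, and lowering its threshold to 1 repairs it.

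The failure is shared by PRP, PRP+, HS, LS, WYL and YWH with exact line search. It occurs on a semialgebraic function and from an open set of starting points. The example has an unbounded solution set, which Theorem 3 shows to be unavoidable for IR1 when minimizers exist. We have not determined whether the failure can occur from a steepest descent start on the unmodified function $Q$.
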